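# Learning Confidence Sets with Two Linear Boundaries is Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence-set learning asks for two regions that cover the two classes with prescribed probabilities and overlap as little as possible. We study a basic well-specified case in dimension $p$: the optimal regions are halfspaces, and the conditional class probability is a known constant on each of the three parts they cut out. With one boundary, this problem can be solved in polynomial time. We prove that with two boundaries no polynomial-time method comes within $p^{-c}$ of the optimal ambiguity, for any $c>0$, under the standard learning-with-errors assumption. A subexponential form of the assumption gives the time bound $\exp(p^{\Omega(1)})$. Under another such form, if the probability between the boundaries may vary by $o(1)$, no polynomial-time method noticeably beats a rule that ignores the data, although the optimal sets have full coverage and vanishing ambiguity. The reduction also gives lower bounds for Massart noise, three-class random classification noise, and mixtures of two logistic regressions.

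*Keywords:* Classification with confidence, Computational lower bound, Learning with errors, Support vector machine

## 1 Introduction

Let $(X_i,Y_i)$, $i=1,\dots,n$, be a random sample from a distribution $P$, with $X_i\in\mathcal X\subset\mathbb R^p$ and $Y_i\in\{-1,1\}$. In classification with confidence (Lei, 2014), one looks for two regions $C_{-1}$ and $C_1$ whose union is $\mathcal X$. Each must cover its own class with a given probability. A point in both regions receives both labels, and the probability of this event, the *ambiguity*, should be small. The best regions are obtained by thresholding $\eta(x)=P(Y=1\mid X=x)$ at two levels.

Estimating $\eta$ can be much harder than classifying. Wang and Qiao (2018) therefore proposed to learn the two boundaries directly, with a support vector machine. Their finite-sample theory compares the output with the best solution of a hinge-loss problem. It leaves open whether an efficient method can reach the optimal ambiguity itself when the optimal boundaries are simple.

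We consider a very favorable case. Both boundaries are hyperplanes, the label is a fair coin between them, and it is flipped at a known constant rate outside them. A sample of size linear in $p$ identifies the optimal sets to any fixed accuracy. When the hyperplanes coincide, this is a halfspace with random classification noise, which can be learned in polynomial time (Blum et al., 1998).

We show that the second boundary makes the problem as hard as approximating worst-case lattice problems on a quantum computer. The result applies to every learner, whatever its loss, kernel, weights or calibration step. The proof turns lattice samples into observations whose label is either revealed by a linear function or erased completely.

Several lines of work are related. Confidence sets with zero non-coverage are the fully reliable classifiers of Kalai et al. (2012). Kalan et al. (2026) study statistical guarantees and surrogate losses for ambiguity minimization. For intersections of halfspaces, superpolynomial cryptographic lower bounds require the number of halfspaces to grow (Klivans and Sherstov, 2009; Daniely and Vardi, 2021; Tiegel, 2024). For one halfspace, lattice-based hardness is known with adversarial noise (Tiegel, 2023) and with Massart noise (Diakonikolas et al., 2022). The distribution-free bounds of these two papers use polynomial features of growing degree and subexponential assumptions, and they do not make the noise constant.

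The closest work is that of Nasser and Tiegel (2022) and Diakonikolas et al. (2025). The latter uses instances with the same three-region structure as ours. Both prove lower bounds for statistical query algorithms only. That restriction matters here, because their instances consist of thin parallel layers, on which lattice reduction can outperform statistical queries (Zadik et al., 2022). To our knowledge, ours is the first superpolynomial lower bound against arbitrary learners for a model in which $\eta$ is a known function of two halfspaces.

Section 2 defines the model and Section 3 gives the construction. The lower bounds are stated in Section 4, and Section 5 gives a complementary algorithm. All proofs are in the Supplementary Material.

## 2 Background and notations

A rule $\phi$ maps $\mathcal X$ to $\{-1\}$, $\{1\}$ or $\{-1,1\}$, and $C_j=\{x:j\in\phi(x)\}$. Let $P_j$ be the law of $X$ given $Y=j$, and let $\pi_j=P(Y=j)$. The ambiguity is $R(\phi)=P(C_{-1}\cap C_1)$, and the non-coverage rates are $N_j(\phi)=1-P_j(C_j)$. The Bayes rule solves
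$$\min_\phi R(\phi)\quad\text{subject to}\quad N_j(\phi)\le\alpha,\quad j=\pm1. \tag{1}$$
When $\pi_1=1/2$, we use the sum
$$S(\phi)=R(\phi)+N_{-1}(\phi)+N_1(\phi)=E\big[\mathbb 1\{|\phi(X)|=2\}+2\cdot\mathbb 1\{Y\notin\phi(X)\}\big]. \tag{2}$$
A rule that ignores $X$ has $S=1$. If $X$ and $Y$ are independent, every rule has $S=1$.

We take $\mathcal X=\{0,1\}^p$. Two affine functions $f_1$ and $f_{-1}$, almost surely not both positive, define the regions
$$D_1=\{f_1>0\},\qquad D_{-1}=\{f_{-1}>0\},\qquad D_0=\mathcal X\setminus(D_1\cup D_{-1}).$$
Fix rational numbers $\alpha\in[0,1/2)$ and $a\in(0,1-2\alpha)$, and put $\rho=\alpha/(1-a)<1/2$. The *two-boundary model* $\mathcal M_p(\alpha,a)$ consists of the distributions with such regions for which $P(D_0)=a$, $P(D_1)=P(D_{-1})$, and
$$\eta(x)=\begin{cases}1-\rho,&x\in D_1,\\ 1/2,&x\in D_0,\\ \rho,&x\in D_{-1}.\end{cases}$$
Let $\phi^*$ equal $\{j\}$ on $D_j$ for $j=\pm1$, and $\{-1,1\}$ on $D_0$. It has ambiguity $a$ and both non-coverage rates equal to $\alpha$. It also minimizes (2) pointwise, so it solves (1).

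Write $z(x)=(1,x)/\sqrt{p+1}$. The distribution has *margin* $\mu$ if one can take $f_j=\langle w_j,z\rangle$ with $\|w_j\|=1$ and $|f_j(X)|\ge\mu$ almost surely.

A learner draws observations and outputs a circuit that computes a rule. Its running time bounds both the sample size and the circuit size. It is *$\epsilon$-accurate* on a family if, for every member, with probability at least $2/3$ both non-coverage rates are at most $\alpha+\epsilon$ and the ambiguity exceeds the optimum of (1) by at most $\epsilon$. By Vapnik–Chervonenkis theory, exhaustive search is $\epsilon$-accurate on $\mathcal M_p(\alpha,a)$ with $O(p/\epsilon^2)$ observations.

The *learning with errors* problem $\mathrm{LWE}(d,q)$ is to distinguish independent pairs $(v,\langle v,h\rangle+e \bmod q)$ from uniform elements of $\mathbb Z_q^d\times\mathbb Z_q$. Here each $v$ is uniform, and the secret $h\in\mathbb Z_q^d$ is uniform and common to all pairs. The error $e\in\mathbb Z$ has mass proportional to $\exp(-\pi e^2/(C_0^2d))$, for a large constant $C_0$. The *advantage* of a test is the difference between its acceptance probabilities in the two cases.

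## 3 Encoding labels using lattice samples

We describe a plain encoding first, and then the change that produces two boundaries.

The source is a continuous version of LWE, which we call the *torus problem*. For a uniformly drawn secret $s\in\{-1,1\}^{k-1}$, let
$$u(g)=g_k-\sum_{i<k}s_ig_i,\qquad g\in\mathbb R^k.$$
A sample is a point $Z\in[0,1)^k$. Under the null hypothesis it is uniform. Under the alternative, its first $k-1$ coordinates are uniform and $u(Z)\equiv\zeta\pmod 1$, where $\zeta$ is a small independent error with law $\nu$.

The plain encoding adds $y\delta$ to $Z_k$, where $y$ is the label and $\delta$ is small. Under the null hypothesis this hides $y$ perfectly. Under the alternative, the point lies on one of the layers $u=j+\zeta+y\delta$, $j\in\mathbb Z$. Someone who knows $s$ can read $y$ on every layer, so $\eta$ has many boundaries.

To remove them, we dilate the point by a random factor. On layer $0$, a dilation cannot change the sign of $u$. On every other layer, it changes $u$ by far more than $\delta$. The full encoding is as follows, where $\ell$ is a precision parameter.

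1. Replace $Z_k$ by $Z_k+y\delta \bmod 1$.
2. Draw $W_1,\dots,W_k$ independently from the density $\psi(t)=\frac32(1+|t|)^{-4}$. Let $G_i$ be the point of $Z_i+\mathbb Z$ nearest to $W_i$.
3. Draw $\xi$ from the density $\kappa(\xi)=\frac k2e^{-k|\xi|}$, and form $e^\xi G$.
4. Round each coordinate toward zero to a multiple of $2^{-\ell}$, and clip it to $[-2^\ell,2^\ell]$.

We call the result $V$ a *block*. The polynomial tails of $\psi$ ensure that a small dilation changes densities by a uniformly small factor.

To produce one observation, draw $Y$ with $P(Y=1)=\pi_1$ and encode it in $r$ blocks $V_1,\dots,V_r$, using independent torus samples. Let $b_i$ consist of a leading $1$, followed by the $2\ell+2$ binary digits of each coordinate of $2^\ell(V_i+2^\ell)$. Set
$$X=(b_1\otimes b_1)\otimes\cdots\otimes(b_r\otimes b_r).$$
For $\ell\le k$, this vector has at most $(5k^2)^{2r}$ coordinates. We pad it with zeros to length $p$.

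Several ingredients are borrowed. Hidden parallel layers were related to lattices by Bruna et al. (2021). Diakonikolas and Kane (2022) and Diakonikolas et al. (2022) blur distant layers by varying their spacing. Small label-dependent shifts appear in the statistical query constructions cited in Section 1. The new step is an encoding that needs no knowledge of $s$ and erases the shift on all layers but one. This is why features of degree two suffice and the noise can be made exactly constant.

## 4 Theoretical Properties

Section 4.1 describes the population produced by the encoding. Section 4.2 derives the consequences for learning.

### 4.1 Population properties

Let $Q_0$ be the law of $(X,Y)$ under the null hypothesis, and $Q_s$ its law under the alternative with secret $s$. Distances between distributions are in total variation.

**Theorem 1.** *Suppose that $\delta\le1/(400r)$, that $8k/\delta\le2^\ell\le2^k$, and that $\nu$ is symmetric and supported on $[-\delta/2,\delta/2]$. There is a number $\beta\ge1/(10\sqrt k)$, independent of $s$ and tending to $0$ as $k\to\infty$, for which the following hold with $\gamma=(1-\beta)^r$.*

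*(i) Under $Q_0$, $X$ and $Y$ are independent.*

*(ii) Within distance $r2^{1-\ell}$ of $Q_s$ there is a distribution $\bar Q_s$ with the same class priors and the following structure. For two linear functions $f_{\pm1}$, almost surely nonzero and not both positive,*
$$P_y(D_y)=1-\gamma,\qquad P_y(D_0)=\gamma,\qquad y=\pm1.$$
*In particular, $\eta=1$ on $D_1$ and $\eta=0$ on $D_{-1}$. On $D_0$ we have $|\eta-\pi_1|\le5kr\delta$.*

*(iii) Within distance $18kr\delta$ of $\bar Q_s$ there is a distribution $Q_s^*$ with the same structure and with $\eta=\pi_1$ on $D_0$.*

### 4.2 Computational lower bounds

Each assumption below rules out algorithms that succeed for all large $d$.

**Assumption 1.** For every prime $q\le d^{O(1)}$, no polynomial-time algorithm solves $\mathrm{LWE}(d,q)$ with advantage $d^{-O(1)}$.

**Assumption 2.** For some $\theta\in(0,1)$ and every prime $q\le2^{d^\theta}$, no algorithm with running time $2^{d^\theta}$ solves $\mathrm{LWE}(d,q)$ with advantage $2^{-d^\theta}$.

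**Assumption 3.** For every $\theta\in(0,1)$ and every $q\le d^{O(1)}$, no algorithm with running time $2^{O(d^\theta)}$ solves $\mathrm{LWE}(d,q)$ with advantage $2^{-O(d^\theta)}$.

Assumption 1 is the basic assumption of lattice cryptography. It holds unless a polynomial-time quantum algorithm approximates the length of the shortest vector of every lattice within a polynomial factor (Regev, 2009; see Peikert, 2010, for discrete errors). Assumption 2 is its usual subexponential form. Assumption 3 is the one made by Diakonikolas et al. (2022).

Theorem 2 is the main result.

**Theorem 2.** *Fix $\alpha$ and $a$ as in Section 2, and fix $c>0$.*

*(i) Under Assumption 1, no polynomial-time learner is $p^{-c}$-accurate on $\mathcal M_p(\alpha,a)$. This remains true if the learner is promised margin $\mu$ and allowed time $p^{O(1)}\mu^{-1/16}$.*

*(ii) Under Assumption 2, there is $c'>0$ such that no learner with running time $2^{p^{c'}}$ is $p^{-c}$-accurate on $\mathcal M_p(\alpha,a)$.*

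The gap in Theorem 2 shrinks with $p$. It becomes as large as possible once $\eta$ may vary slightly between the boundaries. Let $\mathcal N_p$ be the family of distributions with $\pi_1=1/2$ and regions as in Section 2 for which $\eta=1$ on $D_1$, $\eta=0$ on $D_{-1}$, and
$$|\eta-\tfrac12|\le\frac1{\log p}\ \text{ on }D_0,\qquad P(D_0)\le\exp\{-(\log p)^{1/5}\}.$$

**Theorem 3.** *Under Assumption 3, no polynomial-time learner returns, with probability at least $2/3$ for every $P\in\mathcal N_p$, a rule satisfying*
$$R(\phi)\le1-N_{-1}(\phi)-N_1(\phi)-1/p.$$

On $\mathcal N_p$, two halfspaces cover both classes completely and have vanishing ambiguity. Yet at 95% coverage, an efficient learner cannot guarantee an ambiguity below 89%. Ignoring the data gives 90%. Without the conditions on $\eta$, a gap of this size follows from Tiegel (2023).

The same construction applies to neighboring problems. A halfspace has *Massart noise* with bound $\bar\rho<1/2$ if each label is flipped with a probability that depends on $x$ and is at most $\bar\rho$. Write $\sigma$ for the logistic function.

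**Theorem 4.** *Fix $c>0$ and $\bar\rho\in(0,1/2)$. Under Assumption 1, none of the following tasks can be solved with probability $2/3$ in polynomial time. Under Assumption 2, there is $c'>0$ such that none can be solved in time $2^{p^{c'}}$.*

*(a) Learn $p^{-c}$-accurate confidence sets at $\alpha=0$, when the Bayes sets are $\{f\le t\}$ and $\{f\ge-t\}$ for one affine function $f$, $\eta$ takes four known values, and the Bayes classifier is a known coordinate of $x$.*

*(b) Classify within $p^{-c}$ of the Bayes error, for a halfspace with Massart noise bounded by $\bar\rho$.*

*(c) Classify within $p^{-c}$ of the Bayes error, for a three-class linear classifier whose labels pass through the noise matrix with rows $(0.6,0,0.4)$, $(0,0.6,0.4)$ and $(0.3,0.3,0.4)$.*

*(d) Estimate $\eta$ with mean absolute error $p^{-c}$, when $\eta=\{\sigma(g_1)+\sigma(g_2)\}/2$ for affine $g_1,g_2$. The same holds when $\eta=\sigma(g_1/g_2)$ with $g_2>0$ almost surely.*

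*Moreover, under Assumption 3 and for any fixed $\epsilon>0$, no polynomial-time learner achieves error $\bar\rho-\epsilon$ in the setting of (b), even when the Bayes error tends to $0$.*

In part (a), the linear model of Wang and Qiao (2018) is correct and ordinary classification requires no data, but confidence sets are still hard to learn. Parts (b) and (c) extend superpolynomial statistical query bounds of Chen et al. (2020) and Diakonikolas et al. (2025) to all algorithms.

The last statement replaces the bound $\Omega(\bar\rho)$ of Diakonikolas et al. (2022) by the exact constant, under the same assumption. Error $\bar\rho+\epsilon$ is attainable in polynomial time (Diakonikolas et al., 2019), and Nasser and Tiegel (2022) had shown this to be optimal for statistical queries.

## 5 Algorithms

For one boundary, the running time need not grow polynomially with $1/\mu$. Theorem 2 shows that for two boundaries it must. We now show that polynomial growth is enough. The method is an instance of online multicalibration (Garg et al., 2024), and combines the randomization of Foster (1999) with projected gradient steps (Zinkevich, 2003).

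Let $t_0<\dots<t_K$ be equally spaced from $-(1-2\rho)$ to $1-2\rho$. We keep vectors $v_0,\dots,v_K$ in the unit ball, initially zero. Given $x$, compute $c_i=\langle v_i,z(x)\rangle$, and choose an index $l(x)$ and a random index $L$ as follows.

- If $c_K\ge0$, set $l=L=K$.
- Otherwise, if $c_0\le0$, set $l=L=0$.
- Otherwise, take the first $l$ with $c_l>0\ge c_{l+1}$, and draw $L\in\{l,l+1\}$ so that $E(c_L)=0$.

After seeing the label $y$, add $(y-t_L)z(x)/(2K+2)$ to $v_L$, and project it back onto the unit ball.

Run this on $n=(K+1)^3$ observations, and keep the vectors held just before a uniformly chosen step. The output rule is $\{1\}$ where $t_{l(x)}>\frac12-\rho$, is $\{-1\}$ where $t_{l(x)}<\rho-\frac12$, and is $\{-1,1\}$ elsewhere.

**Theorem 5.** *With $K=\lceil72/\{(1-2\rho)\mu\epsilon\}\rceil$, this learner is $\epsilon$-accurate on the members of $\mathcal M_p(\alpha,a)$ with margin $\mu$. It uses $O((\mu\epsilon)^{-3})$ observations and $O(p(\mu\epsilon)^{-4})$ arithmetic operations.*

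## 6 Conclusion and future works

Simple Bayes boundaries and a fully known noise mechanism do not make confidence sets efficiently learnable. Guarantees on the true ambiguity need a further condition, such as a margin. In the two-boundary model, the cost of a small margin lies between $\mu^{-1/16}$ and $\mu^{-4}$.

We did not obtain the exactly constant noise of Theorem 2 together with the maximal gap of Theorem 3. Combining them under a standard assumption would be interesting. The reduction also relies on random labels between the boundaries, so it says nothing about the noise-free intersection of two halfspaces.

## Supplementary Material

The reductions are written with continuous random variables, but their outputs are discrete. Simulating them with polynomially many bits in $k$ changes the law of each block by at most $2^{-k}$. This error is negligible below, and we omit it.

### Proof of Theorem 1

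A shift of a uniform point of the torus is uniform, which proves (i).

Now fix $s$. Let $\varphi(t)=\int_{t-1/2}^{t+1/2}\psi$ and $\Phi(g)=\prod_{i\le k}\varphi(g_i)$. For $h\in\mathbb R^{k-1}$ and $c\in\mathbb R$, put $g(h,c)=(h,c+\langle s,h\rangle)$, so that $u(g(h,c))=c$. Define a measure on $\mathbb R^k$ by
$$\Lambda_c(B)=\iint\mathbb 1\{e^\xi g(h,c)\in B\}\,\Phi(g(h,c))\,\kappa(\xi)\,dh\,d\xi,$$
and let $m(c)$ be its total mass.

**Lemma 1.**

*(a) Given $\zeta$ and $y$, the law of $e^\xi G$ is $\sum_{j\in\mathbb Z}\Lambda_{j+\zeta+y\delta}$.*

*(b) For all real $c$ and $\lambda$, we have $\Lambda_{e^\lambda c}\le e^{6k|\lambda|}\Lambda_c$.*

*(c) We have $m(c)\ge1/(9\sqrt k)$ for $|c|\le2\delta$, and $\sup_c m(c)\to0$ as $k\to\infty$.*

*Proof.* (a) Given $Z_i$, Step 2 selects each $t\in Z_i+\mathbb Z$ with probability $\varphi(t)$. Hence $G_1,\dots,G_{k-1}$ are independent with density $\varphi$. Given that they equal $h$, the integrality of $s$ shows that $G_k$ lies in $\langle s,h\rangle+\zeta+y\delta+\mathbb Z$. It takes each value $t$ in this set with probability $\varphi(t)$. This proves (a).

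(b) We have $|\psi'(t)|=4\psi(t)/(1+|t|)$ for $t\ne0$, and $1+|t-v|\ge|t|$ for $|v|\le1/2$. Therefore $|t\varphi'(t)|\le4\varphi(t)$, which gives $\Phi(e^\lambda g)\le e^{4k|\lambda|}\Phi(g)$.

In the integral for $\Lambda_{e^\lambda c}$, substitute $h=e^\lambda\tilde h$ and $\xi=\tilde\xi-\lambda$. Since $g(e^\lambda\tilde h,e^\lambda c)=e^\lambda g(\tilde h,c)$, we get
$$\Lambda_{e^\lambda c}(B)=\iint\mathbb 1\{e^{\tilde\xi}g(\tilde h,c)\in B\}\,\Phi(e^\lambda g(\tilde h,c))\,e^{(k-1)\lambda}\,\kappa(\tilde\xi-\lambda)\,d\tilde h\,d\tilde\xi .$$
The claim follows from $\kappa(\tilde\xi-\lambda)\le e^{k|\lambda|}\kappa(\tilde\xi)$.

(c) Since $\varphi$ is even, $m$ is the density of a sum $U$ of $k$ independent variables with density $\varphi$. Thus $m\le1$ and $\operatorname{Var}U=13k/12$. Convolution preserves symmetric unimodality, so $m$ is even and nonincreasing on $[0,\infty)$. Chebyshev's inequality gives
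$$4.2\sqrt k\;m(2\delta)\ge P(2\delta<|U|\le2.1\sqrt k)\ge\tfrac34-4\delta\ge\tfrac12,$$
which proves the lower bound. Fourier inversion gives $\sup m\le\frac1{2\pi}\int|2\sin(t/2)/t|^k\,dt$, and this tends to $0$ by dominated convergence. ∎

*The law of one block.* Let $I_y$ be the image of $\int\Lambda_{\zeta+y\delta}\,\nu(d\zeta)$ under Step 4, restricted to the *inner* set $\{\delta/8\le yu\le8\delta\}$. Let $O_y$ be the image of $\int\sum_{j\ne0}\Lambda_{j+\zeta+y\delta}\,\nu(d\zeta)$, restricted to the *outer* set $\{|u|\ge1/4\}$. By Lemma 1(a), the law of a block dominates $I_y+O_y$.

The restrictions remove little mass. Except with probability $2^{-k}+8k2^{-3\ell}\le2^{1-\ell}$, we have $|\xi|\le\log2$ and $\max_i|G_i|\le2^{\ell-1}$. In that case nothing is clipped, and rounding changes $u$ by at most $k2^{-\ell}\le\delta/8$. For $j=0$ we have $y\,u(G)\in[\delta/2,3\delta/2]$, so the block is inner. For $j\neq0$ we have $|u(G)|\ge1-3\delta/2$, so the block is outer. Hence $I_y+O_y$ has mass at least $1-2^{1-\ell}$.

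The reflection $g\mapsto-g$ exchanges $I_1$ with $I_{-1}$, and $O_1$ with $O_{-1}$. Changing the signs of individual coordinates carries one secret to any other. The masses of $I_y$ and $O_y$ therefore depend on neither $y$ nor $s$.

Normalizing $I_y+O_y$ gives a probability measure
$$\beta\bar I_y+(1-\beta)\bar O_y \tag{3}$$
within distance $2^{1-\ell}$ of the law of a block, where $\bar I_y$ and $\bar O_y$ are probability measures. By Lemma 1(c), $\beta\ge1/(9\sqrt k)-2^{1-\ell}\ge1/(10\sqrt k)$, and $\beta\to0$.

For $j\ne0$, the numbers $j+\zeta+\delta$ and $j+\zeta-\delta$ have the same sign. The logarithm of their ratio is at most $2\delta/(1-3\delta/2)\le3\delta$ in absolute value. Apply Lemma 1(b) to each $j$ and $\zeta$. Inequalities between measures are preserved by sums, images and restriction to a common set, so
$$\bar O_y\le e^{18k\delta}\,\bar O_{-y},\qquad y=\pm1. \tag{4}$$
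Define $\bar Q_s$ by drawing the $r$ blocks independently from (3), given $Y=y$. It is within distance $r2^{1-\ell}$ of $Q_s$.

*The two boundaries.* Put
$$F_y=\prod_{i=1}^r\big(u(V_i)+y\delta\big)^2,\qquad f_y=4F_y-5F_{-y}.$$
Each $u(V_i)+y\delta$ is linear in $b_i$, so $F_y$ and $f_y$ are linear in $X$.

An outer block contributes at most $4\delta/(1/4-\delta)\le17\delta$ to $|\log(F_1/F_{-1})|$. All outer blocks together therefore change this ratio by a factor of at most $e^{17r\delta}\le1.05$. An inner block with label $y$ satisfies $(u-y\delta)^2\le(7/9)^2(u+y\delta)^2$. There are two cases.

- If all blocks are outer, then $0<F_y\le1.05F_{-y}$ for both $y$. Both $f_1$ and $f_{-1}$ are negative.
- If the label is $y$ and some block is inner, then $F_y>0$ and $F_{-y}\le0.64F_y$. Hence $f_y>0>f_{-y}$.

The first case has probability $\gamma$ under either label, which gives the stated probabilities. In both cases,
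$$|f_{\pm1}|\ge(F_1+F_{-1})/3. \tag{5}$$

*The value of $\eta$ on $D_0$.* The vector $X$ determines the blocks. By (4), the log likelihood ratio of the two classes on $D_0$ is at most $18kr\delta$ in absolute value. The logistic function is $\frac14$-Lipschitz, so $|\eta-\pi_1|\le5kr\delta$. This proves (ii).

For (iii), replace $\bar O_{-1}$ by $\bar O_1$ in (3). By (4), this changes the law of each block by at most $18k\delta$. The analysis of the boundaries is unaffected, and the two class-conditional laws now agree on $D_0$. ∎

### Proof of Theorem 2

Let $d\to\infty$ and $k=d^2+1$. For an integer $T$ with $k^5\le T\le2^{d/6}$, choose
$$r=1,\qquad\delta=T^{-3},\qquad\ell=\lceil4\log_2T\rceil,\qquad\nu=\mathrm{Unif}[-\delta/2,\delta/2], \tag{6}$$
and let $q$ be the first prime in $[T^5,2T^5]$. The conditions of Theorem 1 hold for large $d$.

We first connect the torus problem with LWE. The argument is that of Goldwasser et al. (2010), which we repeat to track the parameters.

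**Lemma 2.** *Suppose that a test uses $2T$ samples and time $T^{O(1)}$, and solves the torus problem with advantage $1/2$. Then $\mathrm{LWE}(d,q)$ can be solved in time $T^{O(1)}$ with advantage $1/(10T)$.*

*Proof.* Let $A\in\mathbb Z_q^{(k-1)\times d}$ be uniform and common to all samples. For each sample, draw a fresh uniform $h\in\mathbb Z_q^d$, LWE errors $(\mathbf e,e')\in\mathbb Z^{k-1}\times\mathbb Z$, a uniform $(U,U')\in[0,1)^{k-1}\times[0,1)$, and $\zeta\sim\nu$. Write $Z=(Z',Z_k)$ with $Z'=(\mathbf v+U)/q$. We consider five experiments, with $Z_k$ always reduced modulo 1.

- $H_0$: $\mathbf v$ is uniform on $\{0,\dots,q-1\}^{k-1}$, and $Z_k=\langle s,Z'\rangle+\zeta$. This is the alternative.
- $H_1$: as in $H_0$, but $\mathbf v=Ah+\mathbf e\bmod q$. Then $Z_k=(\langle A^\top s,h\rangle+\langle s,\mathbf e+U\rangle)/q+\zeta$.
- $H_2$: as in $H_1$, but $Z_k=(\langle A^\top s,h\rangle+e'+U')/q+\zeta$.
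- $H_3$: as in $H_2$, but $A^\top s$ is replaced by an independent uniform vector $A_0\in\mathbb Z_q^d$.
- $H_4$: as in $H_3$, but $(Ah+\mathbf e,\langle A_0,h\rangle+e')$ is replaced by a uniform vector. This is the null hypothesis.

Each error exceeds $C_0d$ in absolute value with probability at most $2\exp(-\pi d)$, so with probability $1-o(1)$ none does. In that case, passing from $H_1$ to $H_2$ shifts a uniform variable of range $\delta$ by at most $k(C_0d+1)/q$. The distance between these two experiments is therefore at most $2Tk(C_0d+1)/(q\delta)+o(1)=o(1)$.

In $H_2$, the secret enters only through $A^\top s$. Since $q$ is an odd prime, two distinct sign vectors have the same image under $A^\top$ with probability $q^{-d}$. The leftover hash lemma (Håstad et al., 1999) then states that $(A,A^\top s)$ is within $\frac12(q^d/2^{k-1})^{1/2}$ of uniform. This bound is $o(1)$, so $H_2$ and $H_3$ are also $o(1)$ apart.

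Each of the two remaining transitions can be made one sample at a time, in $2T$ steps. A single step is an instance of $\mathrm{LWE}(d,q)$ with $k-1$ or $k$ equations, because the other samples can be simulated from the matrix. Choose one of these $4T$ steps at random, and reverse the answer of the test if it belongs to the first transition. The advantage is at least $(1/2-o(1))/(4T)\ge1/(10T)$. ∎

Fix an integer $b\ge\max(5,1/c)$ and let $p=k^b$, so that $p^{-c}\le1/k$. Suppose that $T\ge p$, and that a learner is $p^{-c}$-accurate in time $T$ on the members of $\mathcal M_p(\alpha,a)$ with margin $T^{-15}$. We build a test as required by Lemma 2.

*The input to the learner.* Take $\pi_1=1/2$ and $\omega=a/(1-\beta)$, which is less than $1$ for large $k$. Let $x_1$ and $x_{-1}$ be two unit vectors among the padding coordinates. With probability $\omega$, produce an observation by the encoding of Section 3. Otherwise, draw a fair label $y$ and produce $(x_y,y)$. In both cases, flip the label with probability $\rho$.

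The number $\beta$ does not depend on $s$. We can therefore estimate it by simulating $T^3$ blocks with a secret of our own. The error is $o(1/T)$ with probability $1-o(1)$, so using the estimate changes the law of $2T$ observations by $o(1)$.

*Under the alternative.* By Theorem 1, replacing $Q_s$ by $Q_s^*$ changes the law of $2T$ observations by at most $2T(2^{1-\ell}+18k\delta)=o(1)$. Make this replacement, and choose the coefficients of $f_y$ on the two padding coordinates so that $f_y(x_y)=1$ and $f_y(x_{-y})=-1$. Then $P(D_0)=\omega(1-\beta)=a$, and the resulting distribution belongs to $\mathcal M_p(\alpha,a)$.

We check its margin. By (5), $|f_y|\ge\delta^2/2$ on the support. As a function of $b_1$, the quantity $u\pm\delta$ has coefficients of absolute sum at most $6k2^\ell$. Hence the coefficients of $f_y$ have absolute sum $O(k^2T^8)$. Since $k^2\le T^{2/5}$ and $p\le T$, the margin is $\Omega(T^{-14.9})$, which exceeds $T^{-15}$ for large $d$. With probability at least $2/3-o(1)$, the learner therefore returns a rule with
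$$S(\phi)\le a+2\alpha+3/k.$$

*Under the null hypothesis.* On the encoded observations, the label is fair and independent of $X$, so the conditional loss in (2) equals $1$. At $x_{\pm1}$ it is at least $2\rho$. Every rule thus satisfies
$$S(\phi)\ge\omega+2\rho(1-\omega)=a+2\alpha+(\omega-a)(1-2\rho)\ge a+2\alpha+\frac{a(1-2\rho)}{10\sqrt k}.$$

*The test.* Run the learner for $T$ steps, and reject if it returns no rule. Otherwise, estimate (2) from $k^2$ fresh observations, and accept if the estimate is below $a+2\alpha+k^{-3/4}$. The estimate has standard deviation $O(1/k)$, so the advantage is at least $2/3-o(1)$. The test uses at most $2T$ samples and time $T^{O(1)}$, so Lemma 2 applies.

For (i), suppose that the running time is at most $p^C\mu^{-1/16}$ for an integer $C\ge1$. Take $T=p^{16C}$. At margin $T^{-15}$, the running time is at most $T$. Both $T$ and $q$ are polynomial in $d$, which contradicts Assumption 1.

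For (ii), take $c'=\theta/(4b)$ and $T=\lceil2^{p^{c'}}\rceil$. Then $T=2^{O(d^{\theta/2})}$, which contradicts Assumption 2. ∎

### Proof of Theorem 3

We use the following special case of the hardness lemma in Section 2 of Diakonikolas et al. (2022).

**Lemma 3.** *Under Assumption 3, there is a centered Gaussian law $\nu$ with standard deviation $O(k^{-4})$ for which no algorithm with running time $2^{O(k^{0.7})}$ solves the torus problem with constant advantage.*

Choose $\pi_1=1/2$ and
$$\delta=k^{-3},\qquad\ell=k,\qquad r=\lceil10k^{2/3}\rceil,\qquad p=(5k^2)^{2r}. \tag{7}$$
Then $\log p\le k^{0.7}$ for large $k$. Conditioning $\nu$ on $[-\delta/2,\delta/2]$ changes it by $\exp(-\Omega(k^2))$, and Theorem 1 applies to the conditioned law. We have
$$\gamma\le\exp(-k^{1/6})\le\exp\{-(\log p)^{1/5}\},\qquad 5kr\delta=O(k^{-4/3})\le1/\log p.$$
Hence $\bar Q_s\in\mathcal N_p$. Under the alternative, each encoded observation is within $O(r2^{-k})$ of $\bar Q_s$. A sample of size $p^{O(1)}$ is therefore within $o(1)$ of a sample from $\bar Q_s$.

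Suppose that the learner in the statement exists. Run it on encoded observations, estimate (2) from $p^3$ fresh ones, and accept if the estimate is below $1-1/(2p)$. Under the alternative, $S(\phi)\le1-1/p$ with probability at least $2/3-o(1)$. Under the null hypothesis, $S(\phi)=1$ for every rule. The test has advantage at least $2/3-o(1)$ and running time $p^{O(1)}=2^{O(k^{0.7})}$. This contradicts Lemma 3. ∎

### Proof of Theorem 4

For (a)–(d) we use the parameters (6) and $p=k^b$, as in the proof of Theorem 2. In each case we give a bounded loss with two properties. Under $Q_0$, its mean is at least a known constant for every predictor. Under $Q_s^*$, a successful learner brings it below that constant by $\Omega(\beta)-O(1/k)=\Omega(k^{-1/2})$. Estimating the loss from $k^2$ fresh observations then gives a test to which Lemma 2 applies, and the two contradictions follow as before. We take $\pi_1=1/2$ except in (b).

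(a) With probability $1/2$, output the last unit vector with label $1$. Otherwise, output an encoded observation, after changing a label $1$ to $-1$ with probability $2/3$. Then $\eta$ equals $0$, $1/6$ and $1/3$ on the encoded points of $D_{-1}$, $D_0$ and $D_1$, and equals $1$ at the added point. The Bayes classifier reads the last coordinate $x^{(p)}$.

At $\alpha=0$, the Bayes sets are $\{\eta<1\}$ and $\{\eta>0\}$. On the support, these are $\{f\le t\}$ and $\{f\ge-t\}$ for
$$f=-t-f_{-1}+3t\,x^{(p)},\qquad t=\max|f_{-1}|.$$
Their ambiguity is $1/2-\beta/4$. Use the loss $\mathbb 1\{|\phi(X)|=2\}+6\cdot\mathbb 1\{Y\notin\phi(X)\}$. Under the null hypothesis its mean is at least $1/2$. For an accurate rule under the alternative, it is at most $1/2-\beta/4+7/k$.

(b) Take a rational $\pi_1\in(0,\bar\rho]$. Under $Q_s^*$, the label agrees with $\operatorname{sign}f_1$ outside $D_0$ and is flipped with probability $\pi_1$ on $D_0$. The Bayes error is $\pi_1(1-\beta)$. Under $Q_0$, every classifier has error at least $\pi_1$.

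(c) Replace the label by a third label with probability $0.4$. The classifier $\arg\max(f_1,f_{-1},0)$ has regions $D_1$, $D_{-1}$ and $D_0$, and the label distributions on them are the three given rows. The Bayes error is $0.6-0.2\beta$ under $Q_s^*$ and $0.6$ under $Q_0$.

(d) The support of $Q_s^*$ is finite, and $f_{\pm1}\ne0$ on it. Hence $\{\sigma(\lambda f_1)+\sigma(-\lambda f_{-1})\}/2$ converges uniformly to $\eta$ as $\lambda\to\infty$.

For the second model, take $g_1=\delta^{-1/2}(F_1-F_{-1})$ and $g_2=F_1+F_{-1}$, so that
$$g_1/g_2=\delta^{-1/2}\,\frac{2u\delta}{u^2+\delta^2}.$$
On $D_0$, this is at most $8\sqrt\delta$ in absolute value. On $D_y$, it has sign $y$ and absolute value at least $\delta^{-1/2}/5$. Thus $|\sigma(g_1/g_2)-\eta|\le5\sqrt\delta$.

Each model therefore has a member within distance $5\sqrt\delta=o(1/T)$ of $Q_s^*$, with the same law of $X$. Clip the estimate $\hat\eta$ to $[0,1]$, and use the loss $(\hat\eta(X)-\mathbb 1\{Y=1\})^2$. Its mean is at least $1/4$ under $Q_0$. For a successful learner under $Q_s^*$, it is at most $(1-\beta)/4+O(1/k)$.

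For the last statement, use the parameters (7) and a positive rational $\pi_1\in(\bar\rho-\epsilon/2,\bar\rho)$. Under $\bar Q_s$, the label differs from $\operatorname{sign}f_1$ only on $D_0$, with probability at most $\pi_1+o(1)\le\bar\rho$. The Bayes error is at most $\gamma$, which tends to $0$. Under $Q_0$, every classifier has error greater than $\bar\rho-\epsilon/2$. A learner with error $\bar\rho-\epsilon$ would thus contradict Lemma 3, as in the proof of Theorem 3. ∎

### Proof of Theorem 5

Let $g=2\eta-1$, which takes the values $0$ and $\pm(1-2\rho)$. For each $x$, the choice of $L$ gives
$$E[(g(x)-t_L)c_L]\le2/K. \tag{8}$$
Indeed, in the first two cases the product is nonpositive. In the third case, the left side equals $E[(t_l-t_L)c_L]$, and $|c_L|\le1$.

Set $v_i^*=w_1$ if $t_i\ge0$, and $v_i^*=-w_{-1}$ otherwise. If $t_i\ge0$, then $g-t_i$ is nonnegative on $D_1$ and nonpositive elsewhere. If $t_i<0$, it is nonpositive on $D_{-1}$ and nonnegative elsewhere. The margin condition therefore gives, almost surely,
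$$(g-t_i)\langle v_i^*,z\rangle\ge\mu|g-t_i|. \tag{9}$$

Let $\lambda=1/(2K+2)$. The potential $\sum_i\|v_i-v_i^*\|^2$ starts at $K+1$. Projection cannot increase it, so each step lowers it by at least $2\lambda(y-t_L)\langle v_L^*-v_L,z\rangle-4\lambda^2$. Summing over the $n$ steps gives
$$\frac1n\sum(y-t_L)\langle v_L^*-v_L,z\rangle\le\frac{K+1}{2\lambda n}+2\lambda=\frac2{K+1}.$$
Given the past, $x$ and $L$, the label has mean $g(x)$. Taking expectations and using (8) and (9), we find that $E|g-t_L|\le4/(K\mu)$ at a uniformly chosen step. Since $|t_l-t_L|\le2/K$ and $\mu\le1$, it follows that $E|g-t_l|\le6/(K\mu)$.

The output differs from $\phi^*$ only where $|g-t_l|\ge(1-2\rho)/2$. By Markov's inequality, with probability at least $2/3$ this set has probability at most $36/\{(1-2\rho)K\mu\}\le\epsilon/2$. The classes are balanced, so the ambiguity and both non-coverage rates are within $\epsilon$ of those of $\phi^*$. Each step costs $O(pK)$ operations. ∎
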